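# Stable Singularities Obstruct Smooth Approximate Solutions of Isaacs Equations and Stochastic Reach-Avoid Games in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the Dirichlet problem of a uniformly elliptic stochastic reach-avoid game can be solved approximately by a smooth function. For uncontrolled stochastic differential equations (SDEs) it can, and this is how Xue recently proved that polynomial barrier functions are necessary and sufficient for verification with a strict margin. We show that it may be impossible when a controller and a disturbance both act on the diffusion. We first construct a uniformly elliptic equation $F(D^2v)=0$ in $\mathbb R^5$ for which the singular solution of Nadirashvili and Vlăduţ, homogeneous of degree $\gamma\in[5/3,2)$, is stable: every sufficiently close approximate solution fails to be $C^{1,1}$. Hence viscosity solutions of uniformly elliptic equations need not be limits of $C^2$ functions with uniformly small residual, and they need not be classical for generic boundary data. In fact, a $C^2$ function within a small distance $\delta$ of this solution has residual at least $c\,\delta^{-(2-\gamma)/\gamma}$, and this rate is sharp. We then construct a polynomial reach-avoid game in $\mathbb R^5$, with finitely many actions, for which the residual of every $C^2$ function is bounded away from zero. This persists under small perturbations of the coefficients and for all small discount rates. Finally, we illustrate the results on two examples.

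## I. Introduction

Barrier functions turn probabilistic verification of SDEs into the search for a smooth function satisfying differential inequalities [1]. Xue [2] proved that this method is complete for reach-avoid verification of uniformly elliptic SDEs on smooth domains, whenever the threshold holds strictly. The proof shows that the discounted value function is a classical solution of a Dirichlet problem, and approximates it by a polynomial in $C^2$. The polynomial has a uniformly small residual, so a small shift makes it a barrier function.

For design purposes, one wants the same mechanism for systems with control inputs and adversarial disturbances. With one player, the equation is convex or concave, and the Evans–Krylov theorem provides classical solutions [3]. With two players, it is an Isaacs equation, whose solutions can be singular [4]–[6]. This alone is no obstruction, because the argument in [2] needs only a smooth *approximate* solution. We are led to the following question.

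> If $F$ is uniformly elliptic and $F(D^2w)=0$ in the viscosity sense, are there $C^2$ functions $v_k$ such that $v_k\to w$ and $F(D^2v_k)\to0$ locally uniformly?

To our knowledge, this has been open; see [7]–[9] for its context. The answer would be positive if singularities could always be removed by small perturbations of the data.

In this paper, we answer the question in the negative, by constructing a singularity that small perturbations can move but cannot remove. We use the known singular function of [6] and design a new equation for it. The linearization of this equation separates variables. Its only modes that do not decay under zooming come from adding affine functions, translating the solution, and multiplying it by a constant.

Our main contributions are as follows.

1. For each $\gamma\in[5/3,2)$, we construct a uniformly elliptic equation in $\mathbb R^5$ with a stable singular solution of degree $\gamma$. We find the sharp rate at which the residuals of its smooth approximations diverge (Theorem 1).
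2. We construct an open set of uniformly elliptic reach-avoid games in $\mathbb R^5$, containing a polynomial game, whose Dirichlet problems have no smooth approximate solutions for small discount rates. In these games, barrier functions can become tight only if their slack tends to infinity (Theorem 2).

We do not claim that one-sided barrier inequalities are incomplete for games. What fails is the construction of barrier functions from approximate solutions, and any verification method that needs an arbitrarily small uniform residual.

### Related Work

The converse theorem in [2] was followed by a finite-horizon safety version [10]. Approximation of a classical solution also underlies the convergence results for moment and sum-of-squares (SOS) methods for exit problems [11], [12]. Learning-based methods for reachability games fit smooth functions by minimizing a residual [13].

Nonclassical solutions of uniformly elliptic equations were discovered in [4], and constructed in dimension five in [5], [6]. We take the singular function from [6], together with the idea of building an operator from the set of its Hessians. We know of no earlier result on the stability of such singularities. For other elliptic problems, singularities can often be perturbed away, as for area-minimizing hypersurfaces with isolated singularities [14] and the obstacle problem in low dimensions [15].

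Known regularizations of nonconvex equations change the operator substantially. Caffarelli and Silvestre [7] use nonlocal operators, and Krylov [16] uses operators that are convex at large Hessians. For nonlocal equations, Fernández-Real [9] obtained smooth approximations within the same class.

Our iteration follows the excess-decay scheme of Allard and Almgren [17], with a compactness argument in the manner of Savin [18]. The polar coordinates below are those of Bohr's collective model of the nucleus [19].

**Notations.** $B_r(x)$ is the open ball, and $B_r=B_r(0)$. For symmetric matrices, $A:M=\operatorname{tr}(AM)$, and $|M|$ is the Frobenius norm. The Pucci operators $\mathcal M^+(M)$ and $\mathcal M^-(M)$ are the maximum and minimum of $A:M$ over $\lambda I\preceq A\preceq\lambda^{-1}I$, where $\lambda>0$ may be decreased as needed. An operator $F$ is uniformly elliptic if $\mathcal M^-(N)\le F(M+N)-F(M)\le\mathcal M^+(N)$ for some $\lambda$ and all $M,N$. Differential inequalities for continuous functions are understood in the viscosity sense.

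Section II formulates the problem. Section III constructs the stable singularity, and Section IV applies it to reach-avoid games. Section V gives examples, and Section VI concludes.

## II. Preliminaries

In this section, we introduce reach-avoid games and collect the known results used later. Consider

$$dX(t)=b(X(t),u(t),z(t))\,dt+\sigma(X(t),u(t),z(t))\,dW(t),$$

with control $u(t)\in U$ and disturbance $z(t)\in Z$. Let $\mathcal X$ be a bounded open safe set, let $\mathcal X_r\subset\mathcal X$ be a compact target, and let $\mathcal D=\mathcal X\setminus\mathcal X_r$.

**Assumption 1.** The sets $U$ and $Z$ are finite, and $\mathcal D$ is connected with smooth boundary. On $\overline{\mathcal D}$, the coefficients are Lipschitz in $x$ and $\sigma\sigma^\top$ is positive definite.

Let $g=1$ on $\partial\mathcal X_r$ and $g=0$ on $\partial\mathcal X$, and let $\tau$ be the exit time from $\mathcal D$. For $\alpha\ge0$, define

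$$v_\alpha(x)=\inf\sup\mathbb E\big[e^{-\alpha\tau}g(X(\tau))\big].$$

The supremum is over controls, and the infimum is over nonanticipative disturbance strategies [20]. Thus $v_0$ is the guaranteed reach-avoid probability. By [21], $v_\alpha$ is a continuous viscosity solution of

$$\mathcal Hv-\alpha v=0\ \text{ in }\mathcal D,\qquad v=g\ \text{ on }\partial\mathcal D,\tag{1}$$

where

$$\mathcal Hv=\max_{u\in U}\min_{z\in Z}\Big(b\cdot Dv+\tfrac12\sigma\sigma^\top:D^2v\Big).$$

**Problem 1.** Can both equations in (1) be satisfied by a $C^2$ function, up to an arbitrarily small uniform error?

The barrier-like condition of [2], with the generator replaced by $\mathcal H$, asks for $v\in C^2(\overline{\mathcal D})$, $\alpha>0$ and $\beta\ge0$ such that

$$\mathcal Hv-\alpha v\ge\beta\ \text{ on }\overline{\mathcal D},\qquad v\le1\ \text{ on }\partial\mathcal X_r,\qquad \alpha v+\beta\le0\ \text{ on }\partial\mathcal X.\tag{2}$$

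By comparison, $\tilde v=(\alpha v+\beta)/(\alpha+\beta)$ satisfies $\tilde v\le v_\alpha\le v_0$. We call $\tilde v(x_0)$ the *certified bound* at $x_0$, and $\sup_{\mathcal D}(\mathcal Hv-\alpha v-\beta)$ the *slack*. The barrier functions constructed in [2] can be taken to have arbitrarily small slack.

We use the following standard estimates. Let $\mathcal P$ be the class of continuous functions $h$ with $\mathcal M^-(D^2h)\le0\le\mathcal M^+(D^2h)$.

**Proposition 1** ([3, Proposition 2.9, Theorems 4.8 and 5.3]). The difference of two solutions of a uniformly elliptic equation $F(D^2v)=0$ belongs to $\mathcal P$. This class is closed under locally uniform limits. For every $q>0$ and every $h\in\mathcal P$ on $B_{2r}$,

$$\sup_{B_r}|h|\le C_q\Big(\frac1{|B_{2r}|}\int_{B_{2r}}|h|^q\Big)^{1/q}.$$

We also use the Aleksandrov–Bakelman–Pucci (ABP) estimate, the Harnack and interior Hölder estimates, and the strong maximum principle. We need them for Pucci inequalities with bounded lower-order terms and continuous right-hand sides measured in $L^n$; see [3], [22], [23].

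Identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices. Cartan's cubic is $P(x)=\sqrt6\operatorname{tr}(x^3)$. Set

$$w(x)=|x|^{\gamma-3}P(x),\qquad w(0)=0.$$

**Proposition 2** (Nadirashvili–Vlăduţ [6]). For every $\gamma\in(1,2)$, the function $w$ is a viscosity solution in $B_1$ of some uniformly elliptic equation $F(D^2w)=0$.

## III. A Stable Singular Solution

In this section, we fix $\gamma\in[5/3,2)$ and construct an operator for which $w$ is stable. We first prescribe the linearization, then realize it by a nonlinear operator, and finally prove a spectral gap and iterate it.

Every $x\in\mathbb R^5$ can be written as

$$x=r\sqrt{2/3}\;R\operatorname{diag}(\cos s_0,\cos s_1,\cos s_2)R^\top,\qquad s_j=\vartheta+2\pi j/3,$$

with $r=|x|$, $\vartheta\in[0,\pi/3]$ and $R\in SO(3)$. Then $w=r^\gamma Y$, where $Y=\cos3\vartheta$. Lebesgue measure is a constant multiple of $r^4\sin3\vartheta\,dr\,d\vartheta\,dR$.

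Let $\mathcal O=\{r>0,\ 0<\vartheta<\pi/3\}$ be the set of matrices with distinct eigenvalues. On $\mathcal O$, the matrix $R$ is determined up to right multiplication by the group $\Gamma$ of diagonal matrices in $SO(3)$. The three eigenvalue gaps are $\sqrt2\,r|\sin s_j|$, and $|\sin s_j|\ge\frac14\sin3\vartheta$.

Let $R_j$ be the columns of $R$. We use the orthonormal frame

$$e_r=\partial_rx,\qquad e_\vartheta=r^{-1}\partial_\vartheta x,\qquad e_j=(R_kR_l^\top+R_lR_k^\top)/\sqrt2,\qquad\{j,k,l\}=\{0,1,2\}.$$

Let $J_j$ be the vector field that rotates $R$ about $R_j$ at unit speed. It moves $x$ in the direction $\pm e_j$, on a circle of radius $r|\sin s_j|$, at angular speed $2$. The acceleration is $-4r\sin s_j(\sin s_j\,e_r+\cos s_j\,e_\vartheta)$. Hence, for smooth $h$,

$$\begin{aligned}
D^2h[e_r,e_r]&=h_{rr},\qquad D^2h[e_\vartheta,e_\vartheta]=\frac{h_r}r+\frac{h_{\vartheta\vartheta}}{r^2},\\
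D^2h[e_j,e_j]&=\frac{h_r}r+\frac{\cot s_j}{r^2}h_\vartheta+\frac{J_j^2h}{4r^2\sin^2s_j}.
\end{aligned}\tag{3}$$

The stabilizer of $x$ fixes $e_r,e_\vartheta$ and acts on $e_0,e_1,e_2$ by three distinct nontrivial characters. Therefore $Q:=D^2w$ is block diagonal. Using $\cot s\sin3s=\cos3s+2\cos s$, we obtain

$$Q=r^{\gamma-2}\operatorname{diag}\left(\begin{pmatrix}\gamma(\gamma-1)Y&(\gamma-1)Y'\\(\gamma-1)Y'&(\gamma-9)Y\end{pmatrix},\mu_0,\mu_1,\mu_2\right),\quad \mu_j=(\gamma-3)Y-6\cos s_j.\tag{4}$$

For a small parameter $\xi>0$, let $\Lambda(s)=s+\frac\xi2s(s-1)$. Define $c_2,c_4$ by

$$\begin{aligned}
9(c_2+c_4)&=\Lambda(\gamma)-3-6\xi,\\
3(c_2-c_4)&=\gamma-3+\tfrac\xi2(\gamma-1)(\gamma-2)+2\xi(\gamma-4).
\end{aligned}\tag{5}$$

Set $\kappa(s)=\frac{1-\xi}3+c_2\cos2s+c_4\cos4s$, and define on $\mathcal O$

$$a=\tfrac\xi2\,e_r\otimes e_r+\xi\,e_\vartheta\otimes e_\vartheta+\sum_j\kappa(s_j)\,e_j\otimes e_j,\qquad Lh=a:D^2h.$$

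Finally, put

$$\omega(s)=\frac{\kappa(s)}{\sin^2s},\qquad\omega_*=\inf\omega,\qquad m=\frac{\kappa(0)}\xi,\qquad\Lambda_+=\Lambda(\gamma)+(\gamma-1)\xi.$$

Equations (5) give

$$9\xi(m+1)=\Lambda(\gamma),\qquad 6c_2+12c_4=-(\gamma-1)\xi.\tag{6}$$

The first lemma shows that $L$ is a candidate for the linearization at $w$.

**Lemma 1.** We have $Lw=0$ and $L\partial_iw=0$ on $\mathcal O$ for $i=1,\dots,5$. Moreover,

$$r^2L=\tfrac\xi2r^2\partial_r^2+r\partial_r+S,\qquad S=\xi\big(\partial_\vartheta^2+3m\cot3\vartheta\,\partial_\vartheta\big)+\tfrac14\sum_j\omega(s_j)J_j^2.\tag{7}$$

For all small $\xi>0$, the field $a$ is bounded and uniformly positive definite, $m\ge6$, and

$$\min\big\{2\Lambda(\gamma),\ \Lambda(\gamma)+\tfrac32\omega_*,\ 5\omega_*\big\}>\Lambda_+.\tag{8}$$

*Proof.* Write $\kappa_j=\kappa(s_j)$. Since $\sum_je^{iks_j}=0$ unless $3$ divides $k$,

$$\sum\kappa_j=1-\xi,\qquad\sum\kappa_j\cos s_j=\tfrac32(c_2+c_4)Y,\qquad\sum\kappa_j\sin s_j=-\tfrac12(c_2-c_4)Y'.$$

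At $r=1$, (4) and (5) give

$$a:Q=\big[\tfrac\xi2\gamma(\gamma-1)+\xi(\gamma-9)+(1-\xi)(\gamma-3)-9(c_2+c_4)\big]Y=0.$$

By homogeneity, $a:\partial_rQ=0$ as well. Since $\partial_\vartheta e_r=e_\vartheta$ and $\partial_\vartheta e_\vartheta=-e_r$, the diagonal entries of $\partial_\vartheta Q$ at $r=1$ are

$$(\gamma-1)(\gamma-2)Y',\qquad(3\gamma-11)Y',\qquad(\gamma-3)Y'+6\sin s_j.$$

Thus

$$a:\partial_\vartheta Q=\big[\tfrac\xi2(\gamma-1)(\gamma-2)+\xi(3\gamma-11)+(1-\xi)(\gamma-3)-3(c_2-c_4)\big]Y'=0.$$

By invariance of $w$, we have $J_jQ=[\Omega_j,Q]$, where $\Omega_j$ is the skew map of $\mathbb R^5$ induced by the rotation about $R_j$. The commutator $[Q,a]$ is supported on $\operatorname{span}(e_r,e_\vartheta)$, and $\Omega_j$ maps this plane into $\mathbb Re_j$. Hence $a:J_jQ=\operatorname{tr}([Q,a]\Omega_j)=0$. These five directions span $\mathbb R^5$, so $L\partial_iw=a:\partial_iQ=0$.

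Next, write $\kappa(s)=\kappa(0)-2c_2\sin^2s-8c_4\sin^2s\cos^2s$. The identities $\sum\cot s_j=3\cot3\vartheta$ and $\sum\sin^{-2}s_j=9\sin^{-2}3\vartheta$ give

$$\sum\kappa_j\cot s_j=3\xi m\cot3\vartheta,\qquad\sum\omega(s_j)=\frac{9\xi m}{\sin^23\vartheta}+(\gamma-1)\xi.\tag{9}$$

Together with (3), this proves (7).

At $\xi=0$, we have $\kappa(0)=\gamma/9$ and

$$9\omega(s)=\frac\gamma{\sin^2s}+8(3-\gamma)\sin^2s-4(3-\gamma)\ge4\sqrt{2\gamma(3-\gamma)}-4(3-\gamma).$$

The right side exceeds $9\gamma/5$ exactly when $921\gamma^2-3720\gamma+3600<0$. This holds at $\gamma=5/3$ and $\gamma=2$, and hence between them. Thus, at $\xi=0$, the function $\kappa$ is positive and $5\omega_*>\gamma$. As $\xi\downarrow0$, the ratio of $\kappa$ to its limit tends to $1$ uniformly, $\Lambda_+\to\gamma$, and $m\to\infty$. The remaining claims follow. ∎

We fix such a $\xi<1$. The next lemma realizes $L$ by a nonlinear operator.

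**Lemma 2.** There is a uniformly elliptic operator $F$, positively homogeneous of degree one, such that $F(D^2w)=0$ in $\mathbb R^5$. For each $x\in\mathcal O$, it is smooth near $Q(x)$, and $DF(Q(x))=a(x)$.

*Proof.* Let $\mathcal C=\{Q(x):x\ne0\}\cup\{0\}$. By Lemma 6 in the Appendix, this is a closed cone, and $Q(\mathcal O)$ is an embedded submanifold that is relatively open in $\mathcal C$.

By Proposition 2 and homogeneity, for small $\lambda$ we have $\mathcal M^+(M-N)\ge0$ for all $M,N\in\mathcal C$. We also require $2\lambda I\preceq a\preceq(2\lambda)^{-1}I$. Define

$$F_0(M)=\inf_{N\in\mathcal C}\mathcal M^+(M-N).$$

This function is finite, positively homogeneous and uniformly elliptic, and it vanishes on $\mathcal C$.

A matrix $M$ near $Q(\mathcal O)$ has a unique nearest point $Q(\pi(M))$ in $\mathcal C$, where $\pi(M)\in\mathcal O$ depends smoothly on $M$. Put

$$G(M)=a(\pi(M)):\big(M-Q(\pi(M))\big).$$

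By Lemma 1, $a(x)$ is normal to $Q(\mathcal O)$ at $Q(x)$, so $DG(Q(x))=a(x)$. Thus there is an open cone $\mathcal U\supset Q(\mathcal O)$ on which $G$ is smooth and positively homogeneous, with $\lambda I\prec DG\prec\lambda^{-1}I$.

Let $d$ be the distance to $\mathcal C$, and let $d'$ be the distance to the complement of $\mathcal U$. Then $|G-F_0|\le Cd$ on $\mathcal U$. Given $\delta>0$, choose a logarithmic cutoff $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|t\psi'(t)|\le\delta$. Define

$$F=F_0+\psi(d/d')(G-F_0)\ \text{ on }\mathcal U,\qquad F=F_0\ \text{ elsewhere}.$$

Almost everywhere on $\mathcal U$, we have $|D(\psi(d/d'))|\le2\delta/d$. Hence $DF$ differs from a convex combination of $DF_0$ and $DG$ by at most $2C\delta$. Also $|F-F_0|\le Cd'$. It follows that $F$ is globally Lipschitz, with $DF=DF_0$ almost everywhere outside $\mathcal U$. For small $\delta$, it is therefore uniformly elliptic. It is positively homogeneous, vanishes on $\mathcal C$, and equals $G$ near $Q(\mathcal O)$.

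Thus $F(D^2w)=0$ away from the origin. No $C^2$ function touches $w$ from either side at the origin, because $Dw(0)=0$, $w$ changes sign, and $\gamma<2$. So $w$ is a viscosity solution in $\mathbb R^5$. ∎

From now on, $F$ denotes this operator. We next determine the low spectrum of $S$.

Let $\mathcal V$ consist of the smooth, right $\Gamma$-invariant functions on $(0,\pi/3)\times SO(3)$ whose derivatives of order at most two are $O(\sin^{-2}3\vartheta)$. We give it the inner product of $d\nu=\sin^m3\vartheta\,d\vartheta\,dR$, with norm $\|\cdot\|_\nu$. Since $m\ge6$, the integrals below converge and integration by parts produces no boundary terms. Thus $S$ is symmetric on $\mathcal V$, and

$$\mathcal E(\phi):=-\int\phi\,S\phi\,d\nu=\int\Big(\xi\phi_\vartheta^2+\tfrac14\sum_j\omega(s_j)(J_j\phi)^2\Big)d\nu.$$

By (7), the restrictions of $1$, $\partial_iw$, $x_i$ and $w$ to the unit sphere are eigenfunctions of $-S$. Their eigenvalues are

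$$0<\Lambda(\gamma-1)<\Lambda(1)<\Lambda(\gamma).$$

The five functions $\partial_iw$ are independent by Lemma 6. So these eigenfunctions span a space $E$ of dimension $12$.

**Lemma 3.** If $\phi\in\mathcal V$ is orthogonal to $E$, then $\mathcal E(\phi)\ge\Lambda_+\|\phi\|_\nu^2$.

*Proof.* We first find seven more eigenfunctions. For a traceless symmetric trilinear form $T$ on $\mathbb R^3$, let $\chi_T(R)=T(R_0,R_1,R_2)$. These functions are $\Gamma$-invariant and form a space of dimension $7$. Rotating two of the columns shows that $J_j^2\chi_T=-4\chi_T$ for each $j$. By (6), (7) and (9),

$$-S(\sin3\vartheta\,\chi_T)=\Big(9\xi-9\xi m\cot^23\vartheta+\sum_j\omega(s_j)\Big)\sin3\vartheta\,\chi_T=\Lambda_+\sin3\vartheta\,\chi_T.$$

Together with $E$, they span a space $E'$ of dimension $19$, on which $\mathcal E\le\Lambda_+\|\cdot\|_\nu^2$.

We next show that $19$ linear conditions force the opposite strict inequality. Decompose functions on $SO(3)$ into eigenspaces of $-\sum J_j^2$, with eigenvalues $k(k+1)$ for $k\ge0$. Each $J_j$ preserves these spaces, so the decomposition is orthogonal for both $\nu$ and $\mathcal E$.

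For $k=0,1,2,3$, the $\Gamma$-invariant harmonic polynomials of degree $k$ on $\mathbb R^3$ have dimensions $1,0,2,1$. By the Peter–Weyl theorem, the $\Gamma$-invariant functions of $R$ with $k\le3$ form a space of dimension $1+0+10+7=18$. Adjoin $Y$ to obtain a space $E''$ of dimension $19$.

Let $\psi\in\mathcal V$ be orthogonal to $E''$. The operator $-\xi(\partial_\vartheta^2+3m\cot3\vartheta\,\partial_\vartheta)$ has a complete system of eigenfunctions, the Gegenbauer polynomials in $Y$, with eigenvalues $9\xi i(i+m)$ for $i\ge0$. We bound the Rayleigh quotient of each component of $\psi$.

- The component with $k=0$ is a function of $\vartheta$ orthogonal to $1$ and $Y$. Its quotient is at least $18\xi(m+2)\ge2\Lambda(\gamma)$.
- The component with $k=1$ vanishes.
- The components with $k=2,3$ have weighted $\vartheta$-mean zero for each $R$. Their quotients are at least $9\xi(m+1)+\frac64\omega_*=\Lambda(\gamma)+\frac32\omega_*$.
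- The part with $k\ge4$ has quotient at least $\frac{20}4\omega_*=5\omega_*$.

By (8), $\mathcal E(\psi)>\Lambda_+\|\psi\|_\nu^2$ whenever $\psi\ne0$.

Now let $\phi\ne0$ be orthogonal to $E'$. The space $E'+\mathbb R\phi$ has dimension $20$, so it contains a nonzero $\psi=e+t\phi$ orthogonal to $E''$. Both $\mathcal E$ and $\|\cdot\|_\nu^2$ split over this sum. Since $\mathcal E(e)\le\Lambda_+\|e\|_\nu^2$, we obtain $\mathcal E(\phi)>\Lambda_+\|\phi\|_\nu^2$. Finally, the orthogonal complement of $E$ in $E'$ has eigenvalue $\Lambda_+$. This proves the lemma. ∎

Let $\gamma_+>\gamma$ be the positive root of $\Lambda(s)=\Lambda_+$. Lemma 3 implies that an exact solution near $w$ is, on a smaller ball, much nearer to a translate of a multiple of $w$, up to an affine function.

**Lemma 4.** There is a constant $C_0$ such that, for each $\rho\in(0,1/8]$ and all sufficiently small $\varepsilon>0$, the following holds. If $F(D^2v)=0$ and $|v-w|\le\varepsilon$ in $B_1$, then there are $t>0$, $y\in\mathbb R^5$ and an affine function $\ell$ with

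$$|t-1|+|y|+|D\ell|\le C_0\varepsilon,\qquad\sup_{B_{2\rho}}|v-\ell-t\,w(\cdot-y)|\le C_0\rho^{\gamma_+}\varepsilon.$$

*Proof.* **1. We first prove a linear estimate.** Let $h\in C(B_1)$ satisfy $|h|\le1$, and let $Lh=0$ in $B_1\cap\mathcal O$.

A ball of radius $c\,r\sin3\vartheta$ about $x\in\mathcal O$ lies in $\mathcal O$. On it, $|Da|\le C/(r\sin3\vartheta)$, because derivatives of eigenvectors are controlled by inverse eigenvalue gaps. By the Schauder estimates, the derivatives of $h$ up to order two are $O(\sin^{-2}3\vartheta)$, locally uniformly in $r\in(0,1)$. Hence $h(r,\cdot)\in\mathcal V$, and we may differentiate twice in $r$ under the integral sign.

If $\phi\in E$ has eigenvalue $\Lambda(s)$, then $c(r)=\int h(r,\cdot)\phi\,d\nu$ solves

$$\tfrac\xi2r^2c''+rc'=\Lambda(s)c.$$

The solutions are spanned by $r^s$ and $r^{1-s-2/\xi}$, and boundedness excludes the second. So the projection of $h$ onto $E$, taken on each sphere, has the form

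$$\bar h=\bar\ell-\bar y\cdot Dw+\bar t\,w,\qquad|\bar\ell(0)|+|D\bar\ell|+|\bar y|+|\bar t|\le C,$$

with $\bar\ell$ affine.

Let $N(r)=\|(h-\bar h)(r,\cdot)\|_\nu$. Wherever $N>0$, the Cauchy–Schwarz inequality gives $NN''\ge\int(h-\bar h)(h-\bar h)_{rr}\,d\nu$. By (7) and Lemma 3,

$$\tfrac\xi2r^2N''+rN'\ge\Lambda_+N.$$

The function $N$ is bounded. Compare it on $(0,3/4]$ with $Cr^{\gamma_+}+\delta r^{1-\gamma_+-2/\xi}$, and let $\delta\downarrow0$. This gives $N(r)\le Cr^{\gamma_+}$. By Jensen's inequality,

$$\int|h-\bar h|^{2/m}\sin3\vartheta\,d\vartheta\,dR\le CN(r)^{2/m}.$$

If, in addition, $h-\bar h\in\mathcal P$, then Proposition 1 with $q=2/m$ yields

$$\sup_{B_{2\rho}}|h-\bar h|\le C\rho^{\gamma_+},\tag{10}$$

with $C$ independent of $h$ and $\rho$. Take $C_0$ larger than the constants in this step.

**2. We next pass to the nonlinear equation.** Suppose that the conclusion fails for solutions $v_i$ with $\varepsilon_i\to0$. The functions $(v_i-w)/\varepsilon_i$ belong to $\mathcal P$ and are bounded by $1$. By the Hölder estimate, a subsequence converges locally uniformly to some $h$.

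Let a smooth $\varphi$ touch $h$ strictly from above at $x\in B_1\cap\mathcal O$. Up to constants, $w+\varepsilon_i\varphi$ touches $v_i$ from above at points $x_i\to x$. By Lemma 2,

$$0\le\varepsilon_i^{-1}F\big(Q(x_i)+\varepsilon_iD^2\varphi(x_i)\big)\longrightarrow L\varphi(x).$$

The same argument applies from below. So $Lh=0$ in $B_1\cap\mathcal O$, and $h$ is smooth there.

Let $\bar h$ be as in Step 1, and define

$$W_i=(1+\varepsilon_i\bar t)\,w(\cdot-\varepsilon_i\bar y)+\varepsilon_i\bar\ell.$$

These are exact solutions. Since $w\in C^1$, the functions $(v_i-W_i)/\varepsilon_i\in\mathcal P$ converge locally uniformly to $h-\bar h$. Hence $h-\bar h\in\mathcal P$, and (10) applies. Thus $W_i$ satisfies the conclusion for large $i$, a contradiction. ∎

We now allow errors in the equation. Fix $p$ with $5/(2-\gamma)<p\le\infty$. We call $v\in C(B_1)$ an *$\eta$-approximate solution* if

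$$|F(D^2v)|\le\eta\big(|D^2v|+|Dv|\big)+f\quad\text{in }B_1\tag{11}$$

for some continuous $f\ge0$ with $\|f\|_{L^p(B_1)}\le\eta$. Here (11) denotes a pair of viscosity inequalities. We always take $\eta$ so small that $F(M)\pm\eta|M|$ are uniformly elliptic, with fixed constants.

Let $A>0$, $\rho\le1$ and $B_\rho(y)\subset B_1$, and let $\ell$ be affine. If $v$ satisfies (11), then $A^{-1}(v-\ell)(y+\rho\,\cdot)$ satisfies (11) with $f$ replaced by

$$\frac{\rho^2}A\big(f(y+\rho\,\cdot)+\eta|D\ell|\big).\tag{12}$$

The next lemma shows that an approximate solution near $w$ stays near $w$ at all smaller scales.

**Lemma 5.** Let $\gamma'\in(\gamma,2)$. There are $\rho\in(0,1/8]$ and $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently small $\eta>0$, the following holds.

Let $v$ be an $\eta$-approximate solution with $|v-w|\le\varepsilon$. Then there are nested balls $B_{\rho^k}(x_k)$, affine functions $\ell_k$ and numbers $A_k\ge\rho^{k\gamma'}$, for $k\ge0$, such that

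$$v_k=A_k^{-1}(v-\ell_k)(x_k+\rho^k\,\cdot)$$

satisfies $|v_k-w|\le\varepsilon$ in $B_1$. Each $v_k$ is an $\eta$-approximate solution, with right-hand side obtained by iterating (12).

*Proof.* Choose $\rho$ with $2C_0\rho^{\gamma_+-\gamma}\le\frac12$ and $\rho^{2-\gamma-5/p}\le\frac14$. Choose $\varepsilon_0$ so that Lemma 4 applies and

$$C_0\varepsilon_0\le\min\big\{\rho,\ 1-\rho^{\gamma'-\gamma},\ \tfrac14|B_1|^{-1/p}\big\}.$$

Fix $\varepsilon\le\varepsilon_0$. We claim that, for small $\eta$, every $v$ as in the statement admits $t,y,\ell$ with $|t-1|+|y|+|D\ell|\le C_0\varepsilon$ and

$$\Big|\frac{(v-\ell)(y+\rho\,\cdot)}{t\rho^\gamma}-w\Big|\le\varepsilon\quad\text{in }B_1.\tag{13}$$

Otherwise, there are counterexamples $v^i$ with $\eta_i\to0$ and right-hand sides $f_i$. By the Hölder estimate, a subsequence converges locally uniformly to a function $v$ with $|v-w|\le\varepsilon$.

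This limit solves $F(D^2v)=0$. Indeed, suppose a quadratic $\varphi$ with $F(D^2\varphi)<0$ touches $v$ strictly from above. For large $i$, the function $h=v^i-\varphi$ satisfies $\mathcal M^+(D^2h)+|Dh|\ge-f_i$. Since $\|f_i\|_{L^5}\to0$, the ABP estimate contradicts the strict interior maximum. The other inequality is symmetric.

Lemma 4 gives (13) for $v$, with $\varepsilon/2$ in place of $\varepsilon$. Since $B_\rho(y)\subset B_{1/4}$, the same $t,y,\ell$ work for $v^i$ when $i$ is large. This proves the claim.

We have $t\ge\frac12$ and $t\rho^\gamma\ge\rho^{\gamma'}$. By (12), the new right-hand side has $L^p$ norm at most

$$2\big(\rho^{2-\gamma-5/p}\eta+C_0\varepsilon|B_1|^{1/p}\eta\big)\le\eta.$$

The rescaled function thus satisfies the same hypotheses as $v$, and we iterate. ∎

We can now prove the main result of this section.

**Theorem 1.** Let $5/3\le\gamma<\gamma'<2$ and $5/(2-\gamma)<p\le\infty$. Let $F$ be the uniformly elliptic operator of Lemma 2, in dimension five. There are $\eta,c>0$ with the following properties.

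1. Let $v$ be an $\eta$-approximate solution with $|v-w|\le\eta$ in $B_1$. Then there is a point $x_*\in B_1$ at which no affine $\ell$ satisfies $v-\ell=o(|x-x_*|^{\gamma'})$. In particular, $v$ is not locally $C^{1,1}$.
2. If $v\in C^2(B_1)$ and $|v-w|\le\delta\le\eta$ in $B_1$, then
$$\|F(D^2v)\|_{L^p(B_1)}\ge c\,\delta^{-(2-\gamma-5/p)/\gamma}.\tag{14}$$

The exponent in (14) is sharp. For $1\le p<5/(2-\gamma)$, in contrast, there are smooth functions converging uniformly to $w$ whose residuals tend to zero in $L^p$.

*Proof.* **1. We first prove persistence.** Apply Lemma 5 with $\varepsilon$ smaller than the uniform distance from $w$ to the affine functions on $B_1$, and take $\eta\le\varepsilon$. The nested balls shrink to a point $x_*\in\overline{B_{1/4}}$.

Suppose that $v-\ell=o(|x-x_*|^{\gamma'})$. Then $v-\ell=o(A_k)$ on $B_{\rho^k}(x_k)$. So the distance from $v_k$ to the affine functions tends to zero. This contradicts $|v_k-w|\le\varepsilon$.

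**2. We next prove the residual bound.** Let $s=(\delta/\eta)^{1/\gamma}$ and $\hat v=s^{-\gamma}v(s\,\cdot)$. Then $\hat v\in C^2(B_1)$ and $|\hat v-w|\le\eta$. By Part 1,

$$\eta<\|F(D^2\hat v)\|_{L^p(B_1)}\le s^{2-\gamma-5/p}\|F(D^2v)\|_{L^p(B_1)}.$$

This is (14).

**3. Finally, we prove sharpness.** Let $\chi$ be a smooth cutoff, supported in $B_1$ and equal to $1$ on $B_{1/2}$. The function $w_s=(1-\chi(\cdot/s))w$ is smooth and equals $w$ outside $B_s$. By scaling, for $0<s\le1$ and every $p\ge1$,

$$\sup|w_s-w|\le Cs^\gamma,\qquad\|F(D^2w_s)\|_{L^p(B_1)}\le Cs^{\gamma-2+5/p}.\tag{15}$$

Both remaining assertions follow. ∎

**Remark 1.** By comparison, Part 1 applies to the solution of $F(D^2v)=0$ for all boundary data within $\eta$ of $w|_{\partial B_1}$. Hence generic boundary data do not give classical solutions.

The lack of smoothness of $F$ is not the cause. Mollification gives a smooth uniformly elliptic $\tilde F$ with $\sup|\tilde F-F|$ arbitrarily small. The solution of $\tilde F(D^2v)=0$ with boundary data near $w$ is then near $w$, and is an $\eta$-approximate solution. By Part 1, it is singular, and it is not a locally uniform limit of $C^2$ functions with vanishing $\tilde F$-residual. ∎

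## IV. Consequences for Barrier-like Conditions

In this section, we place the stable singularity inside a reach-avoid game and answer Problem 1.

**Theorem 2.** There is a reach-avoid game in $\mathbb R^5$ satisfying Assumption 1 in which $\mathcal X$ and $\mathcal X_r$ are concentric balls, the drift $b(x)$ is polynomial, and the matrices $\sigma(u,z)$ are constant in $x$. There are also a ball $B$ with $\overline B\subset\mathcal D$ and a constant $c>0$ such that the following statements hold. They hold for every $\alpha\in[0,c]$, and for every game satisfying Assumption 1 with the same sets and with coefficients uniformly within $c$ of these.

1. The value function $v_\alpha$ is not locally $C^{1,1}$ in $B$.
2. Every $v\in C^2(\mathcal D)\cap C(\overline{\mathcal D})$ satisfies
$$\sup_{\mathcal D}|\mathcal Hv-\alpha v|+\sup_{\partial\mathcal D}|v-g|\ge c.$$
3. If $v\in C^2(B)$ and $\sup_B|v-v_\alpha|\le\delta\le c$, then $\sup_B|\mathcal Hv-\alpha v|\ge c\,\delta^{-1/6}$.
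4. Let $x_0\in\mathcal D$, and consider any sequence of solutions of (2) with discount rates in $(0,c]$. If their certified bounds at $x_0$ tend to $v_0(x_0)$, then their slacks tend to infinity.

*Proof.* Take $\gamma=5/3$, $\gamma'=12/7$ and $p=\infty$. Let $\eta_*$ be the constant of Theorem 1. Choose $\varepsilon,\eta\le\eta_*/2$ for which Lemma 5 holds.

**1. We first construct the game.** Let $|x_c|=5$, $\mathcal X=B_9(x_c)$ and $\mathcal X_r=\overline{B_1(x_c)}$. Let $V_0=(9-|x-x_c|)/8$, and let $\ell_0$ be its tangent affine function at the origin. For small $r_0\le\frac12$, set

$$V=V_0+\chi\big(\cdot/(2r_0)\big)(\ell_0+w-V_0).$$

Then $V=g$ on $\partial\mathcal D$, and $V=\ell_0+w$ on $B:=B_{r_0}$. Since $|DV-DV_0|\le Cr_0^{\gamma-1}$, we may fix $r_0$ so that $DV$ never vanishes. The field

$$b_0=-F(D^2V)\,DV/|DV|^2,\qquad b_0(0)=0,$$

is continuous and vanishes on $B$. Away from the origin, $F(D^2V)+b_0\cdot DV=0$.

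Let $\mathcal A=\{A:\lambda I\preceq A\preceq\lambda^{-1}I\}$, with $\lambda$ an ellipticity constant of $F$. Put $\mathcal A_N=\{A\in\mathcal A:A:N\ge F(N)\}$. For $t\in[0,1]$, ellipticity and homogeneity give

$$\max_{A\in\mathcal A}A:\big(tN-(1-t)M\big)\ge tF(N)-(1-t)F(M).$$

By the minimax theorem, some $A\in\mathcal A_N$ satisfies $A:M\le F(M)$. Taking $N=M/|M|$ for the reverse inequality, we get

$$F(M)=\max_{|N|=1}\ \min_{A\in\mathcal A_N}A:M.$$

Choose a finite net $\{N_u\}$ of the unit sphere, and finite nets $\{A_{uz}\}_z$ of the sets $\mathcal A_{N_u}$, all of the same cardinality. For unit $M$, every $\min_zA_{uz}:M$ is at most $F(M)$, up to the mesh size. For $N_u$ near $M$, it is also at least $F(M)$, up to a multiple of the mesh size.

Set $\sigma(u,z)=(2A_{uz})^{1/2}$, and let $b$ be a polynomial approximation of $b_0$. Given $\theta>0$, we can thus arrange that this game, and all games sufficiently close to it, satisfy

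$$|\mathcal H\varphi-F(D^2\varphi)-b_0\cdot D\varphi|\le\theta\big(|D^2\varphi|+|D\varphi|\big)\tag{16}$$

for all smooth $\varphi$. Their ellipticity constants and drift bounds do not depend on small $\theta$.

**2. We prove statements 1 and 2.** Let $\alpha\le\theta$, and suppose that $v\in C(\overline{\mathcal D})$ satisfies

$$|\mathcal Hv-\alpha v|\le\theta\ \text{ in }\mathcal D,\qquad|v-g|\le\theta\ \text{ on }\partial\mathcal D.\tag{17}$$

For $s<r_0$, the function $V_s=V+w_s-w$ is smooth. By (15) and (16),

$$\|\mathcal HV_s-\alpha V_s\|_{L^5(\mathcal D)}\le Cs^{\gamma-1}+C_s\theta.$$

The ABP estimate for $\pm(v-V_s)$ then gives $\sup|v-V|\le Cs^{\gamma-1}+C_s\theta$. Choose $s$, and then $\theta\le\eta/4$, so that this is at most $\min\{\varepsilon r_0^\gamma,\frac12\}$. This fixes the game.

Write $\hat v=r_0^{-\gamma}(v-\ell_0)(r_0\,\cdot)$. We have shown that (17) implies $|\hat v-w|\le\varepsilon$ in $B_1$.

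Moreover, let $v$ be any function with $|v|\le2$ and $|\mathcal Hv-\alpha v|\le K$ in $B$. Since $b_0=0$ on $B$, (16) and the scaling rule (12) give

$$|F(D^2\hat v)|\le\eta\big(|D^2\hat v|+|D\hat v|\big)+3\theta+K.\tag{18}$$

Thus, under (17), $\hat v$ is an $\eta$-approximate solution. By Theorem 1, it is not locally $C^{1,1}$. This proves statements 1 and 2.

**3. We prove statement 3.** Apply Lemma 5 to $\hat v_\alpha$ with $f=\eta$, obtaining $x_k,\ell_k,A_k$. Let $v$ be as in statement 3, and let $K=\sup_B|\mathcal Hv-\alpha v|$. Apply the same $k$ rescalings to $\hat v$.

The result is a $C^2$ function within $\varepsilon+r_0^{-\gamma}\delta\rho^{-k\gamma'}$ of $w$. By (12) and (18), it satisfies (11) with right-hand side at most $\eta+K\rho^{k(2-\gamma')}$.

Take the largest $k\ge0$ with $r_0^{-\gamma}\delta\rho^{-k\gamma'}\le\eta_*/2$, which exists when $c$ is small. Theorem 1 forces $K\rho^{k(2-\gamma')}>\eta_*/2$. After decreasing $c$, we obtain

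$$K\ge c\,\delta^{-(2-\gamma')/\gamma'}=c\,\delta^{-1/6}.$$

**4. We prove statement 4.** Suppose that the slacks are at most $K$ along a subsequence. Let $\alpha_i$ be the discount rates, and let $\tilde v_i$ be the normalized barrier functions. Then $0\le\mathcal H\tilde v_i-\alpha_i\tilde v_i\le K$.

The functions $h_i=v_{\alpha_i}-\tilde v_i$ are nonnegative, $h_i(x_0)\to0$, and

$$\mathcal M^-(D^2h_i)-C|Dh_i|-c\,h_i\le0,\qquad\mathcal M^+(D^2h_i)+C|Dh_i|\ge-K.$$

By the Harnack and Hölder estimates, a subsequence converges locally uniformly in $\mathcal D$. The limit is nonnegative, satisfies the first inequality, and vanishes at $x_0$. By the strong maximum principle, it vanishes identically. Hence $\sup_B|\tilde v_i-v_{\alpha_i}|\to0$ while the residuals stay bounded. This contradicts statement 3. ∎

**Remark 2.** Statement 2 does not depend on a template. For these games, an SOS program that bounds both residuals of (1) by less than $c/2$ is infeasible at every degree. No neural network with $C^2$ activation functions reaches that tolerance either. ∎

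## V. Illustrative Examples

In this section, we evaluate the construction at $\gamma=5/3$.

**Example 1.** Take $\xi=10^{-3}$. Equations (5) and (6) give

$$c_2\approx-0.29740,\quad c_4\approx0.14864,\quad\kappa(0)\approx0.18425,\quad m\approx184,\quad\Lambda_+\approx1.66789.$$

By the arithmetic–geometric mean inequality,

$$\omega_*\ge2\sqrt{8c_4\kappa(0)}-2c_2-8c_4>0.34.$$

So the requirements of Lemma 1 hold. Table I lists all modes of $L$ with eigenvalue at most $\Lambda_+$.

*Table I. Low modes in Example 1.*

| Degree | Multiplicity | Mode | Effect on the singularity |
|---|---|---|---|
| $0$ | 1 | $1$ | none |
| $2/3$ | 5 | $\partial_iw$ | moves it |
| $1$ | 5 | $x_i$ | none |
| $5/3$ | 1 | $w$ | changes its amplitude |
| $\gamma_+\approx1.6673$ | 7 | $r^{\gamma_+}\sin3\vartheta\,\chi_T$ | decays under zooming |

**Example 2.** Consider the smooth functions $w_s$ in (15). Their uniform error is $O(s^{5/3})$, and their $L^2$ residual is $O(s^{13/6})$. By (14) and (15), their uniform residual is of exact order $s^{-1/3}$. A least-squares loss therefore reports convergence while the pointwise residual diverges.

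Theorem 1 shows that no better choice of approximations avoids this. Along smooth functions converging uniformly to $w$, the $L^p$ residual can tend to zero when $p<15$, and it must tend to infinity when $p>15$.

## VI. Conclusion

We constructed a uniformly elliptic equation in dimension five with a singular solution that survives small perturbations of the boundary data, the right-hand side and the operator. This solution cannot be approximated by smooth functions with uniformly bounded residuals. The same obstruction occurs on an open set of stochastic reach-avoid games. The construction of barrier functions from smooth approximate solutions, which succeeds for uncontrolled SDEs, therefore does not extend to general games with controlled diffusion.

Our proof treats only dimension five, and its constants come from compactness. It would be interesting to determine the other dimensions in which stable singularities exist, and to decide whether every solution has smooth approximations with small residual in $L^n$.

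## Appendix

**Lemma 6.** The map $Q=D^2w$ is an immersion on $\mathcal O$. If $x\in\mathcal O$, $x'\ne0$ and $Q(x')=Q(x)$, then $x'=x$. The cone $\mathcal C=\{Q(x):x\ne0\}\cup\{0\}$ is closed, and $Q(\mathcal O)$ is an embedded submanifold that is relatively open in $\mathcal C$.

*Proof.* Compress the five derivatives of $Q$ to $\operatorname{span}(e_0,e_1,e_2)$.

The rotation about $R_j$ turns $\operatorname{span}(e_k,e_l)$ at unit speed and preserves its orthogonal complement. So the only nonzero entries in the compression of $J_jQ$ are the $(k,l)$ and $(l,k)$ entries, which equal $\pm r^{\gamma-2}(\mu_k-\mu_l)\ne0$. The compressions of $\partial_rQ$ and $\partial_\vartheta Q$ are diagonal, with traceless parts

$$-6(\gamma-2)r^{\gamma-3}(\cos s_j)_j\qquad\text{and}\qquad6r^{\gamma-2}(\sin s_j)_j.$$

These five matrices are linearly independent, so $Q$ is an immersion.

By (4) and continuity, for all $x\ne0$,

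$$\operatorname{tr}Q=(\gamma-3)(\gamma+6)r^{\gamma-2}Y,\qquad|Q|^2=r^{2\gamma-4}\big(54+18(\gamma-1)^2+C_\gamma Y^2\big),$$

where $C_\gamma$ is a constant. Thus $Q$ determines $r^{\gamma-2}Y$, then $r$, and then $\vartheta$.

It remains to recover $R$ modulo $\Gamma$ when $x\in\mathcal O$. Let $Q_0$ be the $2\times2$ matrix displayed in (4), and put $t=4\cos^2s_j-1$. Substituting $Y=(t-2)\cos s_j$ and $Y'^2=9t^2\sin^2s_j$ gives

$$\det(Q_0-\mu_jI)=\sin^2s_j\,\big[12(t+1)^2-3(\gamma-1)^2(t^2+2t+4)\big].$$

For $j=0,1$ we have $t>0$, so the bracket exceeds $9t^2+18t>0$. Since the $\mu_j$ are distinct, $r^{\gamma-2}\mu_0$ and $r^{\gamma-2}\mu_1$ are simple eigenvalues of $Q$. Hence $Q$ determines the lines $\mathbb Re_0$ and $\mathbb Re_1$. As a $3\times3$ matrix, $e_j$ has kernel $\mathbb RR_j$. So $Q$ determines all columns of $R$ up to sign, and therefore determines $x$.

Finally, $\sum\mu_j^2\ge54$, so $|Q(x)|$ is comparable to $|x|^{\gamma-2}$. This shows that $\mathcal C$ is closed. It also shows that, if $Q(x_i)\to Q(x)$ with $x\in\mathcal O$, then the $x_i$ stay in a compact subset of $\mathbb R^5\setminus\{0\}$. By the injectivity just proved, $x_i\to x$. The last assertion follows. ∎
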